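# Extremal Weight Functions and Fourth-Order Improvements of Laguerre's Method for the Largest Zero of a Real-Rooted Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order conditions fix only a few derivatives of a weight function at one point. We ask which weight gives the longest step that never passes the largest zero of a real-rooted polynomial of degree $d\ge3$, starting to the right of that zero. The answer yields three methods that use three evaluations per step, converge monotonically, have order at least four at a simple zero, and never take a shorter step than Laguerre's method. Their weights are implicit functions depending only on $d$. The best of the three evaluates $f''$ one third of a Newton step ahead. We prove that it is the fastest, iterate by iterate, of all affine- and scale-invariant three-evaluation methods without memory that have order greater than three and never overshoot.

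## 1. Introduction

Newton's method corrects an approximation $x$ to a zero of $f$ by $u=f(x)/f'(x)$. One more evaluation can raise its order from two to four. Ostrowski [1] used $f(x-u)$, Jarratt [2] used $f'(x-2u/3)$, and $f''(x-u/3)$ also works [3, 4]. Four is the Kung–Traub bound for three evaluations [5]; see [6] for a recent proof of the general conjecture.

Singh and Jaiswal [7] multiply $u$ by weight functions of $f'(x-au)/f'(x)$ and derive conditions for orders three and four. These conditions prescribe at most the value and two derivatives of the weight at one point. They leave open which weight is best.

We make this question precise for polynomials of degree $d$ with only real zeros: *which weight gives the longest step that never passes the largest zero $\alpha$?* The benchmark is Laguerre's third-order method [8],

$$L(x)=x-\frac{d\,u}{1+\sqrt{(d-1)\bigl(d-1-d\,f(x)f''(x)/f'(x)^2\bigr)}}. \tag{1}$$

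It gives the longest such step that can be computed from $f'/f$ and $f''/f$ at $x$ (see [9, Theorem 2.1]). Foster [10] obtained globally convergent generalizations of higher order from Hermite data. The quasi-Laguerre method uses memory, has order $1+\sqrt2$, and is optimal for its own data [11]. Melman [12] uses $f(x)$ and $f'(x)$ separately instead of their ratio.

Here we optimize the choice of data as well as the weight. We construct fourth-order methods $\Phi_0,\Phi_1,\Phi_2$, each with three evaluations and no memory, such that

$$\alpha\le\Phi_2(x)\le\Phi_1(x)\le\Phi_0(x)\le L(x)\qquad(x>\alpha). \tag{2}$$

The method $\Phi_1$ answers the question for the family of [7]. Our main result, Theorem 12, shows that $\Phi_2$ is the fastest invariant three-evaluation method of order greater than three that never overshoots.

The three nodes and Laguerre's model polynomial are classical, and $\Phi_0$ is close in spirit to [10]. Varying a few roots at a time is a familiar device [9, 13], as is the use of functions with identical data to prove lower bounds [14]. To our knowledge, the extremal weights for the two derivative nodes, the ordering (2), and Theorem 12 are new.

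Section 2 constructs the methods and decides which fourth-order methods of [7] can overshoot. Section 3 extends the comparison to arbitrary invariant methods. Section 4 gives a numerical example.

## 2. Methods and Convergence Analysis

Fix $d\ge3$. Let $\mathcal R_d$ be the set of real polynomials of degree $d$ with real zeros $\alpha=r_1\ge r_2\ge\dots\ge r_d$. We call $f$ *extremal* if $r_2=r_d$. Throughout, $x>\alpha$ and $e=x-\alpha$.

**Definition 1.** A method $x_{n+1}=\Phi(x_n)$ is *safe* if $\Phi(x)\ge\alpha$ for all $f\in\mathcal R_d$ and all $x>\alpha$. We put $\Phi(\alpha)=\alpha$.

**Definition 2.** A *three-evaluation method* successively chooses three distinct pairs $(k_m,y_m)$, with $0\le k_m\le d$ and $y_m\in\mathbb R$, and evaluates $f^{(k_m)}(y_m)$. Each pair, and the output, is an arbitrary function of $x$ and the values already obtained.

The method is *invariant* if the following holds for all $c\ne0$, $\lambda>0$, and $\mu\in\mathbb R$. Replacing $f(z)$ by $cf(\lambda z+\mu)$ and $x$ by $(x-\mu)/\lambda$ preserves the orders $k_m$ and transforms the nodes and the output by $z\mapsto(z-\mu)/\lambda$.

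Laguerre's method and the scalar methods of [7] are invariant.

### 2.1. Third-Order Iterative Methods

For an arbitrary real function $H$, consider

$$y=x-au,\qquad t=\frac{(-u)^kf^{(k)}(y)}{f(x)},\qquad \Phi(x)=x-H(t)\,u. \tag{3}$$

For $k=1$ this is the family of [7], with $t=-f'(y)/f'(x)$. Put

$$P(s)=\frac{f(x-su)}{f(x)}=\prod_{i=1}^d(1-p_is),\qquad p_i=\frac{u}{x-r_i}. \tag{4}$$

Then $\alpha=x-u/p_1$ and $t=\Lambda(P)$, where $\Lambda(P)=P^{(k)}(a)$. The polynomial $P$ belongs to the compact set

$$\mathcal S=\Bigl\{\prod_{i=1}^d(1-p_is):\ p_1\ge\dots\ge p_d\ge0,\ \sum p_i=1\Bigr\}.$$

The members of $\mathcal S$ with $p_2=p_d$ are

$$Q_p(s)=(1-ps)(1-vs)^{d-1},\qquad v=\frac{1-p}{d-1},\qquad \frac1d\le p\le1.$$

Extremal polynomials give exactly the $Q_p$ with $p<1$.

Let $a_k=1-k/3$. We call $(k,a)$ *admissible* if $k\in\{0,1,2\}$ and $0<a\le a_k$, or if $(k,a)=(2,0)$. A *cofactor* is a finite product $W(s)=\prod(1-w_is)$ with $w_i\ge0$ and $\sum w_i<1$.

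**Lemma 3.** *For admissible $(k,a)$ and every cofactor $W$, we have $\Lambda(s^2W)>0$. The ratios $\rho_{k,a}=\Lambda(s^3W)/\Lambda(s^2W)$ satisfy*

$$0=\rho_{2,0}\le\rho_{k,a}\le\rho_{k,a_k},\qquad 1=\rho_{0,1}\le\rho_{1,2/3}\le\rho_{2,1/3}. \tag{5}$$

*The last two inequalities are strict if $W\ne1$.*

*Proof.* Let $Z_j$ be the $j$th elementary symmetric function of the numbers $z_i=aw_i/(1-aw_i)$. Then $W(a)>0$ and

$$a^jW^{(j)}(a)=(-1)^jj!\,Z_jW(a). \tag{6}$$

For $0<a<1$ we have $Z_1<a/(1-a)$. Hence $Z_1<2$ when $k=1$, and $Z_1<1/2$ when $k=2$. For $k=0,1,2$, the quotient $\Lambda(s^2W)/W(a)$ equals, respectively,

$$a^2,\qquad a(2-Z_1),\qquad 2(1-2Z_1+Z_2).$$

All three are positive. Similarly,

$$\rho_{0,a}=a,\qquad \rho_{1,a}=a\Bigl(1+\frac1{2-Z_1}\Bigr),\qquad \rho_{2,a}=a\Bigl(1+\frac{2-Z_1}{1-2Z_1+Z_2}\Bigr). \tag{7}$$

The derivative of the last fraction with respect to $z_i$ has numerator

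$$(2-Z_1)(2-Z_1+z_i)-(1-2Z_1+Z_2)\ge\tfrac94-\tfrac98>0.$$

Each $z_i$ is nondecreasing in $a$, so the first part of (5) follows.

Now take $z_i$ and $Z_j$ at $a=1/3$. Formula (7) gives

$$\rho_{1,2/3}=1+\frac{Y}{3(1-Y)},\qquad \rho_{2,1/3}=1+\frac{X}{3(1-X)},$$

where

$$Y=\sum\frac{z_i}{1-z_i}<1,\qquad X=\frac{3Z_1-2Z_2}{1+Z_1-Z_2}<1.$$

If $W=1$, then $X=Y=0$. Otherwise $0<Z_1<1/2$, and

$$0<Y\le Z_1+2\sum z_i^2=Z_1+2Z_1^2-4Z_2<2Z_1-4Z_2\le\tfrac23(3Z_1-2Z_2)\le X.\qquad\square$$

The following deformation is the basis of all our global inequalities.

**Lemma 4.** *Let $(k,a)$ be admissible, and let $P\in\mathcal S$ have $p_2>p_d$. Put $W=\prod_{i=3}^{d-1}(1-p_is)$ and $\rho=\rho_{k,a}(W)$. For all small $\varepsilon>0$, the polynomial*

$$P_\varepsilon=P+\varepsilon s^2(\rho-s)W \tag{8}$$

*lies in $\mathcal S$, satisfies $\Lambda(P_\varepsilon)=\Lambda(P)$, and has a strictly larger $p_1$ than $P$.*

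*Proof.* The equality follows from the definition of $\rho$. Since $p_2>0$, the product $(1-p_1s)W$ is a cofactor. Thus

$$0<\Lambda\bigl(s^2(1-p_1s)W\bigr)=(1-\rho p_1)\Lambda(s^2W),$$

and $\rho p_1<1$. We have $P_\varepsilon(s)=W(s)s^3C(1/s)$, where

$$C(z)=(z-p_1)(z-p_2)(z-p_d)+\varepsilon(\rho z-1).$$

This cubic is negative at $p_d$ and at $p_1$. For small $\varepsilon$ it is positive at $(p_2+p_d)/2$. It therefore has three real zeros greater than $p_d$, and the largest exceeds $p_1$. Their sum is still $p_1+p_2+p_d$. $\square$

Put $T(p)=\Lambda(Q_p)$. For admissible $(k,a)$, differentiation and Lemma 3 give

$$T'(p)=-(p-v)\,\Lambda\bigl(s^2(1-vs)^{d-2}\bigr)<0\qquad(1/d<p\le1). \tag{9}$$

Hence $T$ is invertible on $[1/d,1]$.

When $\alpha$ is simple, put $c_j=f^{(j)}(\alpha)/(j!f'(\alpha))$. Then $c_{j+1}$ is the $j$th elementary symmetric function of the numbers $b_i=1/(\alpha-r_i)$, $i\ge2$. We also put

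$$\Delta_{j+1}=\binom{d-1}{j}\Bigl(\frac{c_2}{d-1}\Bigr)^j-c_{j+1}.$$

**Theorem 5.** *Let $(k,a)$ be admissible. The method (3) is safe if and only if*

$$H(t)\le \frac1{T^{-1}(t)}\qquad\text{for }T(1)<t\le T(1/d). \tag{10}$$

*Let $\Phi_{k,a}$ be the method with equality in (10). For $f\in\mathcal R_d$, its iterates decrease to $\alpha$ from every $x_0>\alpha$. It reaches $\alpha$ in one step if and only if $f$ is extremal. If $\alpha$ is simple, then*

$$\Phi_{k,a}(x)-\alpha=\Bigl(1-\frac a{a_k}\Bigr)\Delta_3e^3+O(e^4). \tag{11}$$

*Proof.* Maximize $p_1$ over a nonempty level set $K_t=\{P\in\mathcal S:\Lambda(P)=t\}$. By Lemma 4, every maximizer is some $Q_p$. By (9), it is $Q_{\hat p}$ with $\hat p=T^{-1}(t)$. Thus $T(1)\le t\le T(1/d)$, and

$$p_1\le\hat p\quad\text{on }K_t,\qquad\text{with equality only at }Q_{\hat p}. \tag{12}$$

If $P$ comes from $f\in\mathcal R_d$, write

$$P=\bigl(1-(p_1+p_2)s\bigr)U+p_1p_2s^2U,\qquad U=\prod_{i\ge3}(1-p_is).$$

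The first summand lies in $\mathcal S$, so Lemma 3 gives $t>T(1)$. Every $t\in(T(1),T(1/d)]$ arises from an extremal polynomial. Since safety means $H(t)\le1/p_1$, (12) proves (10) and the assertion about one step.

Also, $\alpha\le\Phi_{k,a}(x)\le x-u$ and $u=p_1e\ge e/d$. This proves convergence.

Now let $\alpha$ be simple. Then $q=1-p_1=c_2e+O(e^2)$, and $p_i=b_ie+O(e^2)$ for $i\ge2$. Coefficientwise,

$$Q_{p_1}-P=(1-s+qs)\bigl(\delta_2s^2-\delta_3s^3+O(e^4)\bigr),\qquad \delta_j=\Delta_{j+1}e^j+O(e^{j+1}).$$

Applying $\Lambda$ gives

$$T(p_1)-T(\hat p)=\delta_2\Lambda(s^2-s^3)+q\delta_2\Lambda(s^3)-\delta_3\Lambda(s^3-s^4)+O(e^4). \tag{13}$$

Both $p_1$ and $\hat p$ are $1+O(e)$, so $T'=-\Lambda(s^2)+O(e)$ between them. Therefore

$$\Phi_{k,a}(x)-\alpha=e\,\frac{\hat p-p_1}{\hat p}=e\,\frac{T(p_1)-T(\hat p)}{\Lambda(s^2)}\,\bigl(1+O(e)\bigr). \tag{14}$$

Since $\Lambda(s^3)=(a/a_k)\Lambda(s^2)$, we obtain (11). $\square$

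**Particular Case.** Put $\sigma=\sum p_i^2=1-P''(0)$. For $(k,a)=(2,0)$, the equation for $\hat p$ is

$$\hat p^2+\frac{(1-\hat p)^2}{d-1}=\sigma. \tag{15}$$

Solving it shows that $\Phi_{2,0}$ is Laguerre's method (1).

**Remark 6.** The bound $a\le a_k$ is sharp. Let $k\le2$ and $a>a_k$. We still have $T'(1)=-\Lambda(s^2)<0$, and $t=T(1)+\Lambda(s^2)c_2e+O(e^2)$ near a simple zero. A weight that is exact on extremal polynomials must equal $1/T^{-1}$ for these $t$, using the local inverse near $p=1$. The derivation of (11) then applies. Since $\Delta_3>0$ for nonextremal $f$ by Maclaurin's inequality, the method overshoots.

### 2.2. Optimal Fourth-Order Iterative Methods

The largest admissible node is exactly the one that removes the cubic error term. Write $\Phi_k=\Phi_{k,a_k}$.

**Theorem 7.** *Let $f\in\mathcal R_d$ have a simple largest zero. Then*

$$\Phi_k(x)-\alpha=(c_2\Delta_3-\beta_k\Delta_4)e^4+O(e^5),\qquad (\beta_0,\beta_1,\beta_2)=\bigl(0,\tfrac19,\tfrac13\bigr). \tag{16}$$

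*The leading coefficient is positive unless $f$ is extremal.*

*Proof.* At $a=a_k$ we have $\Lambda(s^3)=\Lambda(s^2)$ and $\Lambda(s^3-s^4)=\beta_k\Lambda(s^2)$. Thus (16) follows from (13) and (14).

Let $\bar b$ be the mean of the $b_i$. Newton's identities give

$$\Delta_3=\tfrac12\sum(b_i-\bar b)^2,\qquad \Delta_4=c_2\Delta_3-\tfrac13\sum(b_i^3-\bar b^3)\le c_2\Delta_3.$$

The coefficient is therefore at least $\frac23c_2\Delta_3$. $\square$

**Theorem 8.** *The inequalities (2) hold for every $f\in\mathcal R_d$ and $x>\alpha$. They are all strict if $d\ge4$ and $f$ is not extremal. Moreover, $\Phi_k\le\Phi_{k,a}\le L$ for every admissible $(k,a)$.*

*Proof.* Let $\Lambda$ and $M$ be the functionals of two admissible pairs, and suppose that $\rho_\Lambda\le\rho_M$ for every cofactor. Along the deformation (8) belonging to $\Lambda$,

$$M(P_\varepsilon)-M(P)=\varepsilon M(s^2W)\bigl(\rho_\Lambda(W)-\rho_M(W)\bigr)\le0. \tag{17}$$

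Among the minimizers of $M$ on a level set of $\Lambda$, choose one with the largest $p_1$. By Lemma 4 and (17), it is $Q_{\hat p_\Lambda}$. Hence, for every $P\in\mathcal S$,

$$T_M(\hat p_M)=M(P)\ge T_M(\hat p_\Lambda),\qquad\text{so}\qquad \hat p_M\le\hat p_\Lambda. \tag{18}$$

Together with (5) and Theorem 5, this proves all the weak inequalities.

If (17) is strict at $P$, then $P$ is not a minimizer, and (18) is strict. For $d\ge4$ and nonextremal $f$, we have $W\ne1$. Lemma 3 and (12) then make every inequality in (2) strict. $\square$

**Particular Cases.** Each method takes the step $x\mapsto x-u/p$. Here $v=(1-p)/(d-1)$, and $p\in[1/d,1]$ is the unique solution of the stated equation.

*Method $\Phi_0$:*

$$(1-p)(1-v)^{d-1}=\frac{f(x-u)}{f(x)}.$$

*Method $\Phi_1$:*

$$\Bigl(1-\frac{2v}3\Bigr)^{d-2}\Bigl(1-\frac{2dpv}3\Bigr)=\frac{f'(x-2u/3)}{f'(x)}.$$

*Method $\Phi_2$:*

$$(1-p)\Bigl(1-\frac v3\Bigr)^{d-3}\Bigl(2p+(d-2)v-\frac{dpv}3\Bigr)=\frac{f(x)f''(x-u/3)}{f'(x)^2}.$$

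The left sides are monotone in $p$ and do not involve $f$, so inverting them requires no further evaluation of $f$.

Criterion (10) also applies to existing methods. Put $\zeta=\frac34\bigl(1-f'(x-2u/3)/f'(x)\bigr)$. The displayed iterations in Methods 1–6 of [7] have the weights

$$J_\theta(\zeta)=\Bigl(1+\frac{\zeta}{1-\theta\zeta}\Bigr)\bigl(1+(2-\theta)\zeta^2\bigr),\qquad \theta=\tfrac43,\ 0,\ \tfrac73,\ 1,\ 1,\ \tfrac76,$$

respectively. Jarratt's method is the case $\theta=2$.

**Corollary 9.** *Let $f\in\mathcal R_d$. For $0\le\theta\le2$, the method with weight $J_\theta$ is safe, and its iterates decrease to $\alpha$ from every $x_0>\alpha$. Method 3 of [7] overshoots whenever $\alpha$ is simple and $x>\alpha$ is close enough to it.*

*Proof.* Take $(k,a)=(1,2/3)$, $t=T(p)$, and $q=1-p$. Adding zero parameters places $Q_p$ in the set $\mathcal S$ of every higher degree. Apply (9) and (12) in that degree and let the degree tend to infinity. This gives $t\le\Lambda\bigl((1-ps)\exp(-qs)\bigr)$, so

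$$-t\ge\exp(-2q/3)\bigl(1-\tfrac23pq\bigr)\ge\frac{1-q/3}{1+q/3}\cdot\frac{1+q/3+2q^3/3}{1+q}\ge\frac{1-q/3}{1+q}.$$

Since $t\ge T(1)=-1$, we get $0\le\zeta\le q/(1+q)<1/2$. Therefore $J_2(\zeta)\le1/p$.

The Taylor coefficients of $J_\theta$ are $1,1,2$, followed by $\theta^{j-3}(\theta^2-\theta+2)$ for $j\ge3$. For $0\le\theta\le2$ they are nonnegative and at most those of $J_2$. Thus $1\le J_\theta\le1/p$, which gives safety and convergence as in Theorem 5.

The error of Method 3 is $\frac19(-c_2^3-9c_2c_3+c_4)e^4+O(e^5)$ [7, equation (34)]. Its leading coefficient is negative because $c_2>0$ and $0\le c_4\le c_2c_3$. $\square$

## 3. Further Extension to Arbitrary Invariant Methods

We first show that the three choices of data above are the only ones that can give order greater than three. No continuity of the method is assumed.

**Theorem 10.** *Let $\Psi$ be a safe invariant three-evaluation method. Suppose that $\Psi(x)-\alpha=o(e^3)$ as $x\downarrow\alpha$ for at least one $f\in\mathcal R_d$ with distinct zeros. Then $\Psi$ has the form (3), with $k\in\{0,1,2\}$ and $a=a_k$.*

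*Proof.* For any polynomial in $\mathcal R_d$, the values $f^{(m)}(x)$, $0\le m\le d$, are nonzero and have the same sign.

The first pair depends only on $x$. Translations show that $k_1$ is constant, and dilations about $x$ show that $y_1=x$. The transformations of Definition 2 act transitively on the data $(x,f^{(k_1)}(x))$. Every dilation about $x$, combined with a suitable $c$, fixes these data. Hence $k_2$ is constant and $y_2=x$.

Write $\{k_1,k_2\}=\{i,j\}$ with $i<j$, and put

$$\ell=\Bigl(\frac{f^{(i)}(x)}{f^{(j)}(x)}\Bigr)^{1/(j-i)},\qquad g(z)=\frac{f(x+\ell z)}{\ell^if^{(i)}(x)}.$$

We always have $g^{(i)}(0)=g^{(j)}(0)=1$. So the third pair chosen for $g$ at $0$ is a constant $(k,-a)$, and the output depends only on $g^{(k)}(-a)$. By invariance, $y_3=x-a\ell$. If $(i,j)=(0,1)$, then $\ell=u$ and $\Psi$ has the form (3).

Now fix the polynomial in the hypothesis, normalized so that $f'(\alpha)>0$. Let $h=h_x$ have degree at most three and coefficients bounded as $x\downarrow\alpha$. Suppose that the three evaluations chosen for $f$ all vanish on $h$. We claim that

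$$h(\alpha)=o(e^3). \tag{19}$$

If $h(\alpha)\ne0$, choose $\eta$ with $\eta h(\alpha)<0$ and $|\eta|=\eta_0\min\{1,e/|h(\alpha)|\}$, where $\eta_0>0$ is a small constant. Since $f$ has distinct zeros, $f+\eta h\in\mathcal R_d$. Its largest zero $\tilde\alpha$ lies in a neighborhood of $\alpha$ on which its derivative is between $f'(\alpha)/2$ and $2f'(\alpha)$. Thus

$$\frac{|\eta h(\alpha)|}{2f'(\alpha)}\le\tilde\alpha-\alpha\le\frac{2|\eta h(\alpha)|}{f'(\alpha)}<e.$$

The method returns the same point for both polynomials. Safety gives

$$\Psi(x)-\alpha\ge\frac{\eta_0}{2f'(\alpha)}\min\{|h(\alpha)|,e\},$$

which proves (19).

As $e\to0$, we have $\ell\asymp1$ if $i\ge1$, and $\ell\asymp e^{1/j}$ if $i=0$. Choose $m<m'$ in $\{0,1,2,3\}\setminus\{i,j\}$. By (19), for small $e$ the third evaluation vanishes on neither $(x-z)^m$ nor $(x-z)^{m'}$. Hence $k\le m$ and $a\ne0$. All three evaluations vanish on

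$$h(z)=(x-z)^{m'}-\kappa(a\ell)^{m'-m}(x-z)^m,\qquad \kappa=\frac{m'!\,(m-k)!}{m!\,(m'-k)!}.$$

Dividing (19) by $e^{m'}$ gives $\kappa(a\ell/e)^{m'-m}\to1$. Thus $\ell\asymp e$, which forces $(i,j)=(0,1)$ and $(m,m')=(2,3)$. Finally, $k\le2$, $\ell=u\sim e$, and $\kappa=3/(3-k)$, so $a=a_k$. $\square$

To compare whole sequences of iterates, we need monotonicity in the starting point.

**Theorem 11.** *For every $f\in\mathcal R_d$, the map $\Phi_2$ is nondecreasing on $[\alpha,\infty)$.*

*Proof.* Take $(k,a)=(2,1/3)$. For extremal $f$ the map is constant. Otherwise $1/d<\hat p<1$, so $\tau=-T'(\hat p)>0$ and $\Phi_2$ is differentiable at every $x>\alpha$. From $u'=\sigma$ and $t=u^2f''(x-u/3)/f(x)$, we obtain

$$ut'=(2\sigma-1)t-(1-\sigma/3)P'''(1/3).$$

Differentiating $\Phi_2=x-u/\hat p$ now gives

$$\tau\hat p^2\Phi_2'(x)=G(P):=\tau\hat p^2+t-\sigma(\tau\hat p+2t)+(1-\sigma/3)P'''(1/3). \tag{20}$$

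Fix $t$, and hence $\hat p$ and $\tau$, and regard $G$ as a function on $K_t$. Formula (20), applied to an extremal polynomial, shows that $G(Q_{\hat p})=0$. Since $K_t$ is compact, it suffices to show that no other $P\in K_t$ minimizes $G$.

For such a $P$, take $W$ and $\rho$ from Lemma 4. Put $h=s^2(\rho-s)W$ and $A=W(1/3)$. Along (8), $\sigma$ has derivative $-2\rho$. The derivative of $G$ at $\varepsilon=0$ is therefore

$$\dot G=2\rho\bigl(\tau\hat p+2t+\tfrac13P'''(1/3)\bigr)+(1-\sigma/3)h'''(1/3). \tag{21}$$

We bound its terms in three steps.

First, $P'''(1/3)\le0$, and

$$t=\sum_{i\ne j}p_ip_j\prod_{l\ne i,j}(1-p_l/3)\le(1-\sigma)\prod_{l\ge3}(1-p_l/3)\le(1-\sigma)A. \tag{22}$$

Second, (18) bounds $\hat p$ by the solution of (15). Thus $\hat p^2\le\sigma\le p_1$, and $1-\hat p\ge(1-p_1)/2$. Put

$$v=\frac{1-\hat p}{d-1},\qquad \gamma=(d-2)v<1,\qquad \omega=\sum_{i=3}^{d-1}p_i.$$

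Since $p_2\ge(1-p_1)/(d-1)$, we have $\omega\le\frac{d-2}{d-1}(1-p_1)\le2\gamma$. The following sum alternates with nonincreasing absolute terms, so

$$\tfrac12\Lambda\bigl(s^2(1-vs)^{d-2}\bigr)=\sum_{j\ge0}\binom{j+2}2\binom{d-2}j\Bigl(-\frac v3\Bigr)^j\le1-\gamma+\frac{\gamma^2}3\le1-\frac\omega3\le A.$$

Together with (9), this gives

$$\tau\hat p\le2\sigma A. \tag{23}$$

Third, use the quantities $Z_j$ of Lemma 3 for $W$ at $a=1/3$. By (7), $\rho=E/D\ge1$, where $D=1-2Z_1+Z_2$ and $E=1-Z_1+Z_2/3$. By (6),

$$-\frac{h'''(1/3)}{6A}=1+3Z_1(\rho-1)-3Z_2(2\rho-1)+Z_3(3\rho-1).$$

Drop the last term, multiply by $D$, and use $Z_2\le Z_1^2/2$:

$$\begin{aligned}
-\frac{D\,h'''(1/3)}{6A}&\ge1-2Z_1+3Z_1^2-2Z_2(1+Z_1)+Z_2^2\\
&\ge(1-Z_1)(1-Z_1+Z_1^2)\ge(1-Z_1)E.
\end{aligned}$$

Moreover,

$$Z_1\le\frac{1-p_1-p_2}{3-p_2}\le\frac{1-p_1}3\le\frac{1-\sigma}3.$$

It follows that

$$h'''(1/3)\le-2\rho A(2+\sigma). \tag{24}$$

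Substituting (22)–(24) into (21) yields

$$\dot G\le4\rho A-\tfrac23\rho A(3-\sigma)(2+\sigma)=-\tfrac23\rho A\,\sigma(1-\sigma)<0,$$

because $p_2>0$ implies $0<\sigma<1$. Hence $P$ is not a minimizer, and $\Phi_2'\ge0$ on $(\alpha,\infty)$. Safety extends the monotonicity to $\alpha$. $\square$

**Theorem 12.** *Let $\Psi$ be a safe invariant three-evaluation method whose error is $o(e^3)$ for at least one polynomial in $\mathcal R_d$ with distinct zeros. Then, for every $f\in\mathcal R_d$, every $x_0>\alpha$, and every $n\ge1$, the $n$th iterates satisfy*

$$\alpha\le\Phi_2^{\,n}(x_0)\le\Psi^n(x_0). \tag{25}$$

*The same holds with Laguerre's method in place of $\Psi$. If a method $\Psi$ as above also satisfies $\Psi\le L$ for all $f\in\mathcal R_d$, then it is one of $\Phi_0,\Phi_1,\Phi_2$.*

*Proof.* Theorems 10, 5, and 8 give $\Psi\ge\Phi_k\ge\Phi_2$ for some $k$. If (25) holds for $n$, then Theorem 11 gives

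$$\Phi_2^{\,n+1}(x_0)\le\Phi_2\bigl(\Psi^n(x_0)\bigr)\le\Psi^{n+1}(x_0).$$

The same induction applies to $L$.

If $\Psi\le L$, then $\Psi$ is exact on extremal polynomials. This forces equality in (10), so $\Psi=\Phi_k$. $\square$

**Remark 13.** Unlike Laguerre's data, these three sets of data cannot guarantee a step that crosses no zero when $x$ is allowed to lie between zeros. Take a cofactor $W$ with $d-3$ small, distinct, positive $w_i$, and let $\rho=\rho_{k,a_k}(W)$. For large $N$, the polynomial $P-Ns^2(\rho-s)W$ has $d$ real zeros and the same three data as $P$. Two of its zeros are asymptotic to $\pm(\rho N)^{-1/2}$. Any prescribed nonzero step therefore crosses one of them when $N$ is large.

## 4. Numerical Testing

Table 1 illustrates the results for $f(x)=x(x+1)(x+2)(x+3)$. Here $\alpha=0$, $c_2=11/6$, $\Delta_3=13/108$, and $\Delta_4=359/5832$. Every method listed uses three evaluations per step.

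**Table 1:** Signed error after one step, to three significant digits.

| Method | $x_0=10$ | $x_0=1$ | $x_0=0.1$ | Leading error term |
|---|---|---|---|---|
| Method 3 of [7] | $3.96$ | $0.107$ | $-4.43\times10^{-5}$ | $-2.50\,e^4$ |
| Jarratt | $4.72$ | $0.183$ | $2.74\times10^{-4}$ | $4.35\,e^4$ |
| Laguerre | $0.264$ | $0.0241$ | $9.79\times10^{-5}$ | $0.120\,e^3$ |
| $\Phi_0$ | $0.249$ | $0.0156$ | $1.51\times10^{-5}$ | $0.221\,e^4$ |
| $\Phi_1$ | $0.248$ | $0.0154$ | $1.47\times10^{-5}$ | $0.214\,e^4$ |
| $\Phi_2$ | $0.247$ | $0.0150$ | $1.39\times10^{-5}$ | $0.200\,e^4$ |

Jarratt's method and $\Phi_1$ use identical data. In this example, changing only the weight reduces the error constant about twentyfold. The differences among $\Phi_0,\Phi_1,\Phi_2$ are much smaller.

## 5. Conclusion

For the largest zero of a real-rooted polynomial approached from the right, the fourth-order Jarratt-type family has a largest safe weight. The nodes $1$, $2/3$, and $1/3$ that give order four are exactly the largest nodes at which fitting Laguerre's model remains safe. Moving Laguerre's second-derivative evaluation to $x-u/3$ and refitting the model gives the fastest safe invariant three-evaluation method of order greater than three. This comparison counts evaluations and does not include the cost of computing the implicit weight.
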